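\documentclass[10pt]{article}
\usepackage[letterpaper]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[bookmarks=false]{hyperref}

\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{A Short Proof of Safe Stabilization for a Linearized Inverter\\ with a Current Magnitude Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A grid-interfacing inverter has to reach its setpoint while its current stays inside a disk. Joswig-Jones and Zhang showed that both goals can be met for a linear model $\dot x=Ax+Bu$ with $A+A^\top\prec0$, $B\ne0$ and one unconstrained input, whenever the setpoint is an equilibrium in the closed disk. Their proof uses three lemmas, which rest on an eigenbasis expansion and a matrix perturbation argument.

In this paper, we give a proof that needs no lemmas. The barrier and Lyapunov inequalities follow from the sign of one affine function at two points on the line of equilibria. The feedback makes this function constant on the line, and at a third point its sign can be read from the assumption on $A$. Under the same assumptions, the argument gives an explicit exponential rate and feasibility of the associated safety filter on the whole safe set. It holds in any state dimension and extends to any number of inputs.
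\end{abstract}

\subsubsection*{Keywords:}
current limits, safety filter, control barrier function, control Lyapunov function, linear feedback

\section{Introduction}

The switches of a power electronic inverter tolerate only a limited current, and an inverter that supports the grid may be asked to operate right at that limit. A controller must then steer the current to a point on the boundary of the safe set without ever crossing the boundary. One way to enforce the limit is a safety filter, which corrects a nominal input so that it obeys a control barrier function (CBF) inequality and a control Lyapunov function (CLF) inequality~\cite{Ames}. Such a filter is defined only where the two inequalities have a common solution.

Joswig-Jones and Zhang~\cite{JZ} studied this question for a linearized inverter behind an \emph{RL} branch, following their work on a discrete-time model with saturation~\cite{JZcdc}. Their main theorem gives a safe and stabilizing controller for every safe equilibrium, provided that $A+A^\top\prec0$ and $A^{-1}B\ne0$. They choose a linear gain that makes the setpoint a left eigenvector of the closed-loop matrix. A matrix factorization, a rank count and a perturbation argument then show that a matrix inequality holds when the eigenvalue is close enough to zero. Two further lemmas, computed in an orthonormal eigenbasis, turn this into the barrier inequality on the boundary of the safe set. We are not aware of another published proof of the theorem.

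Related questions have been studied for general linear systems. Blanchini and Miani~\cite{BM} showed how a domain of attraction for the origin can be used to track other admissible references. More recently, linear gains that satisfy barrier inequalities were characterized in~\cite{Mestres}, and feasibility tests for safety filters were given in~\cite{Mousavi}. However, these last two papers treat affine constraints and, in~\cite{Mousavi}, the exterior of an ellipsoid, whereas the safe set here is a ball.

In this work we prove the theorem of~\cite{JZ} by evaluating one affine function at three points: the origin, the setpoint, and the equilibrium that belongs to the input currently applied. The gain and its left eigenvector property are taken from~\cite{JZ}. Measuring the state from the equilibrium of the current command is a familiar device in reference governors~\cite{GN}. Our contribution is the observation that the three values are equal, which replaces all three lemmas of~\cite{JZ}. The same step gives an explicit range for the eigenvalue and verifies the barrier inequality in the interior of the safe set. It also covers vector inputs, a case whose proof is omitted from~\cite{JZ} and described there as considerably more involved.

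Section~\ref{section:model} recalls the model, and Section~\ref{section:control} states the results. The proofs are in Section~\ref{sec:proof}. Section~\ref{section:example} evaluates the gain for the inverter, and Section~\ref{section:conclusion} concludes.

\section{System Model and Control Objective}
\label{section:model}

\subsection{Inverter Model}

We work with the linear system
\begin{equation}
\label{eq:system}
\dot x=Ax+Bu,\qquad A\in\mathbb R^{p\times p},\quad B\in\mathbb R^{p\times1},
\end{equation}
where the input $u\in\mathbb R$ is unconstrained. The small-angle inverter model of~\cite{JZ} is the case
\begin{equation}
\label{eq:inverter}
A=\begin{bmatrix}-R/L&\omega\\-\omega&-R/L\end{bmatrix},\qquad
B=\begin{bmatrix}0\\E/L\end{bmatrix},\qquad
x=\begin{bmatrix}I_{\mathrm d}\\I_{\mathrm q}\end{bmatrix},\qquad u=\delta .
\end{equation}
Here $R,L>0$ are the resistance and inductance of the branch, and $\omega$ is the nominal frequency. The inverter and grid voltages have the common magnitude $E>0$, and $\delta$ is the angle between them.

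The only property of $A$ that we use is $A+A^\top\prec0$. It says that $v^\top Av<0$ for all $v\ne0$, so in particular $A$ is invertible.

\subsection{Safety and Stability}

A setpoint $(x^*,u^*)$ is \emph{feasible} if
\begin{equation}
\label{eq:feasible}
Ax^*+Bu^*=0\qquad\text{and}\qquad\|x^*\|_2\le|I|_{\max},
\end{equation}
where $|I|_{\max}>0$ is the current limit. The barrier function and the Lyapunov function are
\[
h(x)=|I|_{\max}^2-\|x\|_2^2,\qquad V(x)=\|x-x^*\|_2^2,
\]
and the safe set is $\mathcal S=\{x\mid h(x)\ge0\}$. Along~\eqref{eq:system} we have $\dot h=-2x^\top\dot x$ and $\dot V=2(x-x^*)^\top\dot x$. The objective is a feedback under which every trajectory $x_t$ that starts in $\mathcal S$ stays in $\mathcal S$ and tends to $x^*$.

\section{Current Limiting Safety Filter}
\label{section:control}

\subsection{Safety Filter Formulation}

Given a nominal controller $u_{\mathrm{nom}}$ and a constant $\alpha>0$, the filter of~\cite{JZ} applies the input
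\begin{align}
\bar u=\argmin_u\quad&\|u-u_{\mathrm{nom}}(x)\|_2^2\tag{QP}\label{eq:qp}\\
\text{s.t.}\quad&-2x^\top(Ax+Bu)\ge-\alpha h(x),\tag{CBF}\label{eq:cbf}\\
&2(x-x^*)^\top(Ax+Bu)\le0.\tag{CLF}\label{eq:clf}
\end{align}
The two constraints say that $\dot h\ge-\alpha h$ and $\dot V\le0$.

\subsection{Safety Filter Feasibility}

The following statement contains Theorem~1 of~\cite{JZ}, together with the linearity of the controller and the feasibility of the filter that accompany it there.

\begin{theorem}
\label{thm:main}
Consider~\eqref{eq:system} with $A+A^\top\prec0$ and $z:=A^{-1}B\ne0$. Let $(x^*,u^*)$ be feasible and let $\alpha>0$. Take any $\lambda\in(0,\alpha]$ with $A+A^\top+\lambda I\preceq0$, and apply the feedback
\begin{equation}
\label{eq:gain}
u=u^*-K(x-x^*),\qquad K=\frac{z^\top(A+\lambda I)}{z^\top B}.
\end{equation}
Then at every $x\in\mathbb R^p$,
\begin{equation}
\label{eq:rates}
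\dot V\le-\lambda V\qquad\text{and}\qquad\dot h\ge-\lambda h .
\end{equation}
Consequently, this input satisfies \eqref{eq:cbf} and \eqref{eq:clf} at every $x\in\mathcal S$. Moreover, if $h(x_0)\ge0$, then $h(x_t)\ge0$ for all $t\ge0$ and $x_t\to x^*$ exponentially.
\end{theorem}

A suitable $\lambda$ always exists. It is any positive number that exceeds neither $\alpha$ nor the smallest eigenvalue of $-(A+A^\top)$. The setpoint may be the origin or lie on the boundary of $\mathcal S$, and $K$ does not depend on it. As in~\cite{JZ}, convergence is asserted for the controller that we exhibit, and not for the filter with an arbitrary $u_{\mathrm{nom}}$.

Two further results come from the same argument. Neither is needed for the theorem. The first recovers Lemma~2 of~\cite{JZ}, whose eigenvalue is our $-\lambda$.

\begin{corollary}[Closed-loop matrix conditions]
\label{cor:matrix}
Under the assumptions of Theorem~\ref{thm:main}, the matrix $N=A-BK$ satisfies $N^\top x^*=-\lambda x^*$ and $N+N^\top\preceq-\lambda I\prec0$.
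\end{corollary}

\begin{corollary}[Vector inputs]
\label{cor:vector}
Let $B\in\mathbb R^{p\times m}$ be arbitrary, let $u\in\mathbb R^m$ be unconstrained, and put $Z=A^{-1}B$. Keep the assumptions of Theorem~\ref{thm:main} on $A$, $(x^*,u^*)$, $\alpha$ and $\lambda$. Then the equation
\begin{equation}
\label{eq:vector-gain}
Z^\top BK=Z^\top(A+\lambda I)
\end{equation}
has a solution $K\in\mathbb R^{m\times p}$. For any solution, the feedback $u=u^*-K(x-x^*)$ satisfies all the conclusions of Theorem~\ref{thm:main}.
\end{corollary}

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

Safety concerns the distance from $x$ to $0$, and stability concerns the distance from $x$ to $x^*$. We treat both at once by considering the distance to a variable center $c$.

\begin{proof}
The gain is well defined because $z^\top B=z^\top Az<0$. By \eqref{eq:feasible} and \eqref{eq:gain}, we have $\dot x=(A-BK)(x-x^*)$ and $z^\top(A-BK)=-\lambda z^\top$. Hence
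\begin{equation}
\label{eq:orthogonal}
z^\top\bigl(\dot x+\lambda(x-x^*)\bigr)=0 .
\end{equation}
Fix $x$, which fixes $u$ and $\dot x$, and for $c\in\mathbb R^p$ define
\[
F(c)=2(x-c)^\top\dot x+\lambda\|x-c\|_2^2-\lambda\|x^*-c\|_2^2 .
\]
The terms in $\|c\|_2^2$ cancel, leaving $F(c)=F(0)-2c^\top\bigl(\dot x+\lambda(x-x^*)\bigr)$. By~\eqref{eq:orthogonal}, $F$ takes the same value at all multiples of $z$. Three such multiples are $0$, $x^*=-zu^*$ and $y:=-zu$. Since $\dot x=Ax+Bu=A(x-y)$,
\[
F(0)=F(x^*)=F(y)=(x-y)^\top(A+A^\top+\lambda I)(x-y)-\lambda\|x^*-y\|_2^2\le0 .
\]
On the other hand, the definition of $F$ gives
\[
F(x^*)=\dot V+\lambda V(x),\qquad F(0)=-\dot h-\lambda h(x)+\lambda h(x^*).
\]
As $h(x^*)\ge0$, this proves~\eqref{eq:rates}.

On $\mathcal S$, the inequalities~\eqref{eq:rates} imply \eqref{eq:cbf} and \eqref{eq:clf} because $0<\lambda\le\alpha$. Along the affine closed loop they integrate to $h(x_t)\ge e^{-\lambda t}h(x_0)$ and $V(x_t)\le e^{-\lambda t}V(x_0)$ for all $t\ge0$, which give safety and convergence.
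\end{proof}

\subsection{Proof of Corollary~\ref{cor:matrix}}

\begin{proof}
We have $N^\top z=-\lambda z$, and $x^*$ is a multiple of $z$. With $v=x-x^*$, the first inequality in~\eqref{eq:rates} reads $v^\top(N+N^\top)v\le-\lambda\|v\|_2^2$, and it holds for every $v\in\mathbb R^p$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:vector}}

\begin{proof}
If $v^\top Z^\top B=0$, then $(Zv)^\top A(Zv)=v^\top Z^\top Bv=0$, and so $Zv=0$. Thus every vector orthogonal to the columns of $Z^\top B$ is orthogonal to the columns of $Z^\top(A+\lambda I)$, which means that~\eqref{eq:vector-gain} is solvable. Any solution satisfies $Z^\top(A-BK)=-\lambda Z^\top$, so~\eqref{eq:orthogonal} holds with $Z$ in place of $z$. Then $F$ is constant on the range of $Z$, which contains $0$, $x^*=-Zu^*$ and $y=-Zu$. The rest of the proof of Theorem~\ref{thm:main} is unchanged.
\end{proof}

\section{Inverter Example}
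\label{section:example}

For the model~\eqref{eq:inverter} we have $A+A^\top=-(2R/L)I$, so Theorem~\ref{thm:main} applies whenever $0<\lambda\le\min\{\alpha,2R/L\}$. Write $X=\omega L$ for the reactance. The vector $z$ is a nonzero multiple of $(X,R)^\top$, and~\eqref{eq:gain} becomes
\[
K=\frac1{RE}\begin{bmatrix}X(\lambda L-2R)&\;X^2-R^2+\lambda LR\end{bmatrix}.
\]
When $\alpha\ge2R/L$ we may take $\lambda=2R/L$. The controller then uses only the quadrature current:
\[
\delta=\delta^*-\frac{R^2+X^2}{RE}\,\bigl(I_{\mathrm q}-I_{\mathrm q}^*\bigr).
\]

The parameters in~\cite{JZ} are $R=1.3~\Omega$, $L=3.5$~mH, $E=120$~V, $\omega=2\pi\cdot60$~rad/s and $\alpha=1000~\mathrm s^{-1}$. For these values $\lambda=2R/L\approx743~\mathrm s^{-1}$ is allowed and gives $K\approx[\,0\;\;\;0.0220\,]$. The choice $\lambda=R/L$ gives $K\approx[\,-0.0110\;\;\;0.0112\,]$, which is close to the gain $[\,-0.0111\;\;\;0.0111\,]$ found there by convex optimization.

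\section{Conclusions}
\label{section:conclusion}

We gave a short proof that a linear system with $A+A^\top\prec0$ and unconstrained inputs can be stabilized by linear feedback at any equilibrium in a closed ball about the origin, while the ball remains invariant. The barrier and Lyapunov constraints are compatible because, under the gain of~\cite{JZ}, both follow from the sign of the same number. The result applies to the linearized inverter, and it does not address input limits or the model without the small-angle approximation.

\begin{thebibliography}{9}

\bibitem{Ames}
A.~D. Ames, X.~Xu, J.~W. Grizzle, and P.~Tabuada, ``Control barrier function based quadratic programs for safety critical systems,'' \emph{IEEE Transactions on Automatic Control}, vol.~62, no.~8, pp.~3861--3876, 2017.

\bibitem{JZ}
T.~Joswig-Jones and B.~Zhang, ``Safe control of grid-interfacing inverters with current magnitude limits,'' in \emph{Hawaii International Conference on System Sciences}, 2025. arXiv:2409.13890.

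\bibitem{JZcdc}
T.~Joswig-Jones and B.~Zhang, ``Optimal control of grid-interfacing inverters with current magnitude limits,'' in \emph{IEEE 63rd Conference on Decision and Control}, 2024, pp.~4623--4628. arXiv:2310.00473.

\bibitem{BM}
F.~Blanchini and S.~Miani, ``Any domain of attraction for a linear constrained system is a tracking domain of attraction,'' \emph{SIAM Journal on Control and Optimization}, vol.~38, no.~3, pp.~971--994, 2000.

\bibitem{Mestres}
P.~Mestres, S.~S. Mousavi, P.~Ong, and A.~D. Ames, ``Safe stabilizing linear feedback: Necessary and sufficient conditions, optimality, and margins,'' arXiv:2607.21794, 2026.

\bibitem{Mousavi}
S.~S. Mousavi, M.~H. Cohen, P.~Mestres, and A.~D. Ames, ``Feasibility and explicit safety filters for control barrier functions in linear systems,'' arXiv:2604.04235, 2026.

\bibitem{GN}
E.~Garone and M.~M. Nicotra, ``Explicit reference governor for constrained nonlinear systems,'' \emph{IEEE Transactions on Automatic Control}, vol.~61, no.~5, pp.~1379--1384, 2016.

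\end{thebibliography}

\end{document}
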